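# Resilient Distributed Optimization Against Unbounded Link Attacks With Delayed Coordination

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper asks how long an agent's virtual state must stay hidden from an adversary in order to defeat stealthy attacks. We consider $n$ agents on a known undirected graph that minimize a sum of strictly convex scalar functions, exchange link-specific signals in synchronous rounds, and share no secret. The adversary injects signals of arbitrary magnitude into a fixed, unknown set of links. Its device on each link sees that link at once and everything else after $\tau$ rounds. For every $\tau$ and every family of possible attacked sets, we give a necessary and sufficient graph condition for almost sure convergence to the exact optimum. With at most $F\ge1$ attacked links, the required edge connectivity falls from the classical $2F+1$ when $\tau\le1$ to $F+2$ when $\tau\ge n$. In the latter case it is $F+c+1$ if teams of at most $c\le F$ devices share observations instantly. If every link may be attacked, an agent can detect falsified data with arbitrarily small error probability exactly when it can reach all nodes by successively attaching ears of length at most $\tau$.

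**Index Terms**—Distributed optimization, stealthy attacks, attack identification, Byzantine links, ear decomposition.

## I. INTRODUCTION

In distributed optimization, agents minimize the sum of their objective functions by talking to their neighbors. An agent knows the other objectives only through the signals it receives. An adversary who alters those signals can therefore lead it to solve a different problem without noticing.

Existing defenses restrict the adversary in different ways. The filtering method in [1] limits the number of adversaries, and the method in [2] relies on trusted agents. Against $F$ arbitrarily corrupted links, reliable communication is possible exactly when the edge connectivity is at least $2F+1$ [3], [4]; see [5] for efficient algorithms. The work [6] uses ear decompositions to tolerate corruption of all messages, provided that none is inserted or deleted. In cryptography, keyless protection against tamperers that cannot communicate has been obtained for message transmission [7] and for two-party conversations [8]. There, tampering may destroy the data, and recovery is not required.

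Gusrialdi and Qu [9] allow every link to be attacked, each with a different bounded injection. They attenuate the injections by a high gain and use a virtual state to test each link. Their test admits stealthy attacks, which they argue are hard to mount because the virtual state and the structure of the signals are local information. This suggests the question studied here. If the structure is public and the virtual state eventually leaks, *for how long must it remain local?*

This paper answers the question for synchronous networks with known topology and link-specific signals. The bound on the link injections is replaced by a delay $\tau$ in the adversary's coordination. The contributions are as follows:

- In contrast to [9], link injections may be unbounded, and convergence is exact with probability one. The graph condition is necessary and sufficient for every $\tau$ and every family of attacked sets (Theorem 1).
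- Unlike in [3]–[5], most links of a cut may be attacked. For $\tau\ge n$, the exact connectivity threshold is $F+2$, or $F+c+1$ against teams of size $c\le F$ (Corollary 1 and Theorem 2). Unlike in [6], the adversary may create and suppress signals.
- Unlike in [7], [8], the attacking devices need not be isolated for the whole protocol. We determine the exact delay at which falsification becomes detectable when all links are attacked (Proposition 1).

Several ingredients are borrowed. Timed random challenges come from distance bounding [10]. Coding a bit by signals that can be suppressed but not forged is the idea of integrity codes [11], with the roles of presence and absence exchanged. Polynomial fingerprints are standard, and the impossibility proof adapts the network-copying argument of [12].

Section II formulates the problem. Section III presents the algorithm and its analysis, Section IV gives an example, and Section V concludes.

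## II. PROBLEM FORMULATION

### A. Notations and Preliminaries

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple undirected graph with $n\ge2$ nodes and edge connectivity $\kappa$. For $C\subseteq\mathcal V$, let $\partial C$ be the set of links with exactly one end in $C$. For $A\subseteq\mathcal E$, the graph $\mathcal G-A$ is obtained by deleting the links in $A$.

Fix an integer $\tau\ge0$. A *route* is a path or cycle $P=(w_0,\dots,w_\ell)$ with $2\le\ell\le\tau$. For a cycle, $w_\ell=w_0$ and $\ell\ge3$. The nodes $w_0,w_\ell$ are its ends, and the others are its inner nodes. A *short ear* of $C$ is a route whose ends lie in $C$ and whose inner nodes lie outside $C$.

**Definition 1.** A set $A\subseteq\mathcal E$ *seals* $C$ if every short ear of $C$ contains a link of $A$. A nonempty set $C\subsetneq\mathcal V$ is *ambiguous for* $(A,B)$ if $\partial C\subseteq A\cup B$ and each of $A$ and $B$ seals $C$.

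### B. Problem Statement

Agent $i$ privately knows $f_i:\mathbb R\to\mathbb R$, and the agents wish to solve

$$\underset{x\in\mathbb R}{\text{minimize}}\ \sum_{i=1}^n f_i(x).\tag{1}$$

**Assumption 1.** Each $f_i$ is strictly convex and continuously differentiable, and (1) has a solution $x^*$.

**Assumption 2.** The graph $\mathcal G$ is static and connected. Every agent knows $\mathcal G$, its own label, and $\tau$.

Communication proceeds in rounds $k=1,2,\dots$ of unit duration. At the start of round $k$, agent $j$ draws a *virtual state* $z_j(k)$ uniformly from $[0,1]$, independently of the past and of the other agents. It then sends a real vector $y_{ij}(k)$ to each neighbor $i$. As in [9], both the received signal and the update of the local estimate $x_i$ are attacked:

$$y^a_{ij}(k)=y_{ij}(k)+\delta_{ij}(k),\qquad \dot x_i(t)=u_i(t)+\delta_{ui}(t).\tag{2}$$

An *algorithm* is any measurable rule, with uniquely defined trajectories, by which agent $j$ determines its signals and $u_j$ causally from $f_j$, $x_j$, $z_j$, and the signals received in earlier rounds.

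**Assumption 3.** Each $\delta_{ui}$ is measurable and bounded, with an unknown bound. The link injections vanish outside a fixed set $A\subseteq\mathcal E$. Each link $e\in A$ carries a device, called a *tap*, whose injections in round $k$ are arbitrary measurable functions of:

(a) all objective functions, the algorithm, and a random seed shared by the taps before the start;

(b) the signals sent over $e$, in both directions, in rounds up to and including $k$;

(c) all signals sent and all virtual states drawn in rounds up to and including $k-\tau$.

**Remark 1.** Item (c) models taps that coordinate through a remote controller. The case $\tau=0$ is the usual omniscient adversary. Increasing $\tau$ weakens the adversary, so a lower bound on the true delay suffices.

**Example 1.** In [9], agent $j$ sends $(y_1,y_2,y_3)=(x_j,\beta z_j,z_j+\beta x_j)$, and the receiver checks that $y_1=(y_3-y_2/\beta)/\beta$. A tap that halves all three signals passes this test without knowing $\beta$. It also passes any upper threshold on magnitude that the true signals pass, although its injection need not be bounded independently of $\beta$.

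Let $\mathcal A$ be a known nonempty family of possible attacked sets. The objective is an algorithm such that, for all objective functions, all initial estimates, and all attacks on any $A\in\mathcal A$,

$$\lim_{t\to\infty}x_i(t)=x^*\quad\text{almost surely},\qquad i\in\mathcal V.\tag{3}$$

## III. MAIN RESULTS

The proposed algorithm sends only the values $0$ and $1$, on a fixed schedule. Any received value other than $1$ is read as $0$. All random bits are taken from the current virtual state. The algorithm has three layers.

*1) Probes.* Let $j$ be an inner node of a route $P=(w_0,\dots,w_\ell)$. A *probe* lasts $\ell$ rounds. Agent $w_0$ draws a fair bit and sends it to $w_1$. Each inner node other than $j$ forwards the received bit in the next round. Agent $j$ either forwards it too (*passes*) or sends $0$ (*blocks*). All other signals in the network are $0$.

A *trial* consists of $\lambda$ consecutive probes in which $j$ makes the same choice. It *succeeds* if $w_\ell$ receives the bit drawn by $w_0$ in every probe.

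*2) Exchange.* Each agent $j$ holds an $L$-bit word $D_j$ that all agents should learn. Let $\mathcal H$ be a family of link sets, called hypotheses, with a fixed spanning tree $T_B$ of $\mathcal G-B$ for each $B\in\mathcal H$.

Regard a binary word $R$ as the coefficient list of a polynomial over the field $\mathbb F$ with $2^\lambda$ elements. A *fingerprint* of $R$ is a pair $(r,R(r))$ with $r\in\mathbb F$, written as $2\lambda$ bits.

Agent $j$ keeps a log, initially $R_j^1=D_j$. Each stage $s=1,\dots,n-1$ has four steps.

1. For every $B\in\mathcal H$, each log $R_j^s$ is relayed to all agents along $T_B$.
2. Afterwards, each $j$ draws a uniform $r\in\mathbb F$ and sends $\phi_j^s=(r,R_j^s(r))$ to its neighbors.
3. For every route $P$, inner node $j$, position $a\le2\lambda$, and bit $b$, a trial labeled $(P,j,a,b)$ is run. Agent $j$ passes if $\phi_j^s[a]=b$ and blocks otherwise. Trials run one at a time.
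4. Agent $j$ forms $R_j^{s+1}$ by appending to $R_j^s$ its own fingerprint, the fingerprints it received, and the bits it drew or received as an end of a route.

A final stage $s=n$ consists of step 1 only. All log lengths are fixed in advance.

Fix an agent $i$ and a hypothesis $B$. Let $\hat R_j^s$ be the word that $i$ obtained along $T_B$, with $\hat R_i^s=R_i^s$. Let $\hat\phi_j^s$ be agent $j$'s own stage-$s$ fingerprint as recorded in $\hat R_j^{s+1}$. Agent $i$ *accepts* $B$ if the following tests hold for all $j$ and all $s<n$.

- **T1.** The word $\hat R_j^s$ is a prefix of $\hat R_j^{s+1}$, and $\hat\phi_j^s$ is a fingerprint of $\hat R_j^s$.
- **T2.** For each link $\{j,w\}\notin B$, the stage-$s$ fingerprint from $j$ recorded in $\hat R_w^{s+1}$ equals $\hat\phi_j^s$.
- **T3.** According to $\hat R_{w_0}^{s+1}$ and $\hat R_{w_\ell}^{s+1}$, each stage-$s$ trial $(P,j,a,b)$ fails if $b\ne\hat\phi_j^s[a]$, and succeeds if $b=\hat\phi_j^s[a]$ and $P$ avoids $B$.

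Agent $i$ outputs $(\hat R_j^1)_{j\in\mathcal V}$ for the first accepted hypothesis. If there is none, it raises an alarm.

*3) Optimization.* The agents work in epochs $m=1,2,\dots$. Let $g_j^m(q)$ be $\nabla f_j(q)$, clipped to $[-m,m]$ and rounded down to a multiple of $2^{-m}$. This value is encoded in $L=O(m)$ bits.

In epoch $m$, each agent starts from $[-m,m]$ and bisects $m$ times. In each bisection, agent $j$ evaluates $g_j^m$ at the midpoint of its interval, and these values are exchanged with $\lambda=m$. An agent keeps the left half if it obtains values with a positive sum, and the right half otherwise.

Let $\hat x_i(t)$ be the midpoint of the final interval of the last completed epoch, initially $0$. The update is

$$u_i(t)=-t\,\big(x_i(t)-\hat x_i(t)\big).\tag{4}$$

### A. Analysis of Resilient Distributed Optimization

The following theorem is the main result.

**Theorem 1.** *Let Assumptions 1–3 hold.*

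1. *If no set is ambiguous for any $(A,B)\in\mathcal A\times\mathcal A$, then the algorithm above with $\mathcal H=\mathcal A$ achieves (3).*
2. *Otherwise, for every algorithm and every $\epsilon>0$, there are quadratic objectives, an attack on a set in $\mathcal A$, and an agent $i$ such that $\limsup_{t\to\infty}|x_i(t)-x^*|>\epsilon$ with probability at least $1/2$.*

The proof uses three lemmas. The first shows that the adversary can spoil a trial but can rarely fake its success.

**Lemma 1.** *Condition on the seed and on the history before a trial. If $j$ passes and $P$ avoids $A$, the trial succeeds. If $j$ blocks, it succeeds with probability $2^{-\lambda}$, whatever $A$ is.*

*Proof.* The first claim is immediate. For the second, consider a blocked probe in rounds $k+1,\dots,k+\ell$. Condition on the seed and on the history up to round $k$. Since $k+\ell-\tau\le k$, item (c) supplies nothing new during the probe.

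Call the links of $P$ before $j$ *upstream*. We claim, by induction on the round, that the signals sent on all other links are constant under this conditioning. These signals are $0$, except for those forwarded by inner nodes after $j$. Each forwarded signal is the bit received in the previous round over a link that is not upstream. By induction, the signal sent over that link is constant, and so is everything its tap has seen. The received bit is therefore constant.

The same argument applies to the bit received by $w_\ell$. It thus equals the fresh bit of $w_0$ with probability $1/2$. Successive conditioning over the $\lambda$ probes gives $2^{-\lambda}$. ∎

Let $N$ be the number of pairs consisting of a route and one of its inner nodes. Every log has at most $\Lambda=L+2\lambda n^2+8\lambda^2nN$ bits. Put

$$p=\big(2\lambda nN+n^3|\mathcal H|\Lambda\big)2^{-\lambda}.\tag{5}$$

**Lemma 2.** *Consider an exchange under an attack on any $A\subseteq\mathcal E$. Conditionally on the past, with probability at least $1-p$, the following hold for all $i\in\mathcal V$ and $B\in\mathcal H$.*

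1. *If $A\subseteq B$, then $i$ accepts $B$.*
2. *If $i$ accepts $B$, and no set containing $i$ is ambiguous for $(A,B)$, then $\hat R_j^1=D_j$ for all $j$.*

*Proof.* Consider the event that no blocked trial succeeds and that, for all $i,j,B$ and $s<n$, the true fingerprint $\phi_j^s$ is a fingerprint of $\hat R_j^s$ only if $\hat R_j^s=R_j^s$.

There are at most $2\lambda nN$ blocked trials, and Lemma 1 applies to each. Two distinct words of the same length, at most $\Lambda$, define polynomials that agree at fewer than $\Lambda$ points. Moreover, $r$ is drawn after $\hat R_j^s$ has been delivered. By a union bound, the event has probability at least $1-p$. Assume that it occurs.

If $A\subseteq B$, then $T_B$ is attack-free and all reported logs are true. Tests T1 and T2 then hold, and T3 holds by Lemma 1 and the assumed event. This proves the first claim.

For the second claim, define

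$$C_s=\{j:\hat R_j^s=R_j^s\}.$$

Every $C_s$ contains $i$, and T1 gives $C_{s+1}\subseteq C_s$. We show that this inclusion is strict whenever $C:=C_{s+1}\ne\mathcal V$. Since $C$ is not ambiguous for $(A,B)$, one of three cases occurs.

*Case 1: some link $\{w,j\}$ with $w\in C$ and $j\notin C$ lies outside $A\cup B$.* Agent $w$ received $\phi_j^s$ unchanged, and its reported log is true. Hence T2 gives $\hat\phi_j^s=\phi_j^s$.

*Case 2: some short ear $P$ of $C$ avoids $B$.* Let $j$ be an inner node of $P$. Both ends of $P$ lie in $C$, so T3 is applied to the true outcomes of the trials on $P$. Thus the trial $(P,j,a,\hat\phi_j^s[a])$ succeeded for every $a$. It was therefore not blocked, and $\hat\phi_j^s=\phi_j^s$.

*Case 3: some short ear $P$ of $C$ avoids $A$.* Let $j$ be an inner node. Again T3 is applied to the true outcomes. By Lemma 1, the trial $(P,j,a,\phi_j^s[a])$ succeeded for every $a$. Test T3 permits this only if $\hat\phi_j^s=\phi_j^s$.

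In every case, some $j\notin C$ satisfies $\hat\phi_j^s=\phi_j^s$. By T1, $\phi_j^s$ is a fingerprint of $\hat R_j^s$, and so $j\in C_s$. Starting from $|C_n|\ge1$ and going back through $n-1$ stages, we obtain $C_1=\mathcal V$. ∎

**Lemma 3.** *Let $C$ be ambiguous for $(A,B)$. Let $f$ and $f'$ be two assignments of private data, either objectives or words, that agree on $C$. Take $x(0)=0$ and $\delta_{ui}\equiv0$. For every algorithm, there are an attack on $A$ with data $f$ and an attack on $B$ with data $f'$ under which the joint history of the agents in $C$ has the same distribution.*

*Proof.* Build an auxiliary network from $C$ and two copies $O_A,O_B$ of $\mathcal V\setminus C$. Keep all links inside $C$. The copy $O_A$ has data $f$ and is wired, internally and to $C$, by the links of $\mathcal G-A$. The copy $O_B$ has data $f'$ and is wired by the links of $\mathcal G-B$. Since $\partial C\subseteq A\cup B$, each link of $\partial C$ leads to at most one copy. Every node runs its algorithm with independent virtual states and reads $0$ on missing links.

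We construct an attack on $A$ that makes the real network with data $f$ evolve like $C\cup O_A$. The seed contains all virtual states of $O_B$. Taps on links inside $C$ are idle. All other taps deliver $0$, with one exception. On a link $e\in\partial C\setminus B\subseteq A$ with outer end $v$, the tap delivers to $C$ the signal of the copy of $v$ in $O_B$.

It remains to check that this tap can compute that signal. Let $d$ denote distance within $O_B$. Information moves one link per round. Hence the round-$k$ signal of $v$ is determined by the seed and by the signals that $C$ sent over each $e'\in\partial C\setminus B$ in rounds up to

$$k-1-d(v,v'),$$

where $v'$ is the outer end of $e'$. Links with $d(v,v')=\infty$ do not contribute.

For $e'=e$, these signals are available by item (b). For $e'\ne e$, join $e'$ to $e$ by a shortest path in $O_B$. The result is a path or cycle of length $d(v,v')+2$ that avoids $B$, with its ends in $C$ and its inner nodes outside. Since $B$ seals $C$, this length is at least $\tau+1$. Therefore $k-1-d(v,v')\le k-\tau$, and the signals are available by item (c).

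By induction on the rounds, the attack reproduces the auxiliary history of $C$. Exchanging $(A,f)$ with $(B,f')$ gives a second attack that reproduces the same history. ∎

*Proof of Theorem 1.* 1) Each $\mathcal G-B$ with $B\in\mathcal A$ is connected, since otherwise a component would be ambiguous for $(B,B)$. The trees $T_B$ therefore exist.

By Lemma 2, with probability at least $1-p$, every agent accepts the true hypothesis $A$ and every accepted hypothesis yields the true words. By (5), some exchange in epoch $m$ fails with probability $O(m^32^{-m})$. By the Borel–Cantelli lemma, almost surely only finitely many epochs contain a failure. In all other epochs, the agents perform the same bisection on $g^m=\sum_jg_j^m$.

The function $g^m$ is nondecreasing. It converges pointwise to $\sum_j\nabla f_j$, which is strictly increasing and vanishes at $x^*$. Given $\eta>0$, for all large $m$ we thus have $|x^*|<m$ and

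$$g^m(x^*-\eta)<0<g^m(x^*+\eta).$$

The left end of the interval is either $-m$ or a point where $g^m\le0$, so it stays below $x^*+\eta$. Likewise, the right end stays above $x^*-\eta$. The final midpoint is therefore within $\eta+m2^{-m}$ of $x^*$. Hence $\hat x_i(t)\to x^*$ almost surely.

Put $\bar x_i=x_i-x^*$ and $v_i(t)=\hat x_i(t)-x^*+\delta_{ui}(t)/t$. Then $v_i(t)\to0$, and (2) and (4) give $\dot{\bar x}_i=-t(\bar x_i-v_i)$. For $t\ge T>0$,

$$|\bar x_i(t)|\le e^{-(t^2-T^2)/2}|\bar x_i(T)|+\sup_{t'\ge T}|v_i(t')|.$$

Letting $t\to\infty$ and then $T\to\infty$ proves (3).

2) Let $C$ be ambiguous for $(A,B)\in\mathcal A\times\mathcal A$, and let $i\in C$. Take $f_j(x)=x^2$ for all $j$. Obtain $f'$ by replacing $f_j$ with $(x-\theta)^2$ for $j\notin C$. The two optima are $0$ and $\theta(n-|C|)/n$, and we choose $\theta$ so that they differ by more than $2\epsilon$.

By Lemma 3, the trajectory $x_i$ has the same distribution in both situations. No trajectory has asymptotic error at most $\epsilon$ with respect to both optima. In one of the situations, the error therefore exceeds $\epsilon$ with probability at least $1/2$. ∎

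**Corollary 1.** *Let Assumptions 1–3 hold, and let $\mathcal A$ consist of all sets of at most $F\ge1$ links. If $\tau\le1$, then (3) is achievable if and only if $\kappa\ge2F+1$. If $\tau\ge n$, it is achievable if and only if $\kappa\ge F+2$. The condition $\kappa\ge F+2$ is necessary for every $\tau$.*

*Proof.* For $\tau\le1$ there are no routes. A nonempty proper set $C$ is then ambiguous for some pair exactly when $|\partial C|\le2F$.

Let $\tau\ge n$, $\kappa\ge F+2$, and $|B|\le F$. Then $\mathcal G-B$ is 2-edge-connected. For each nonempty $C\subsetneq\mathcal V$, it has a cycle through a link of $\partial C$, and this cycle contains a short ear of $C$. Thus $B$ does not seal $C$.

Finally, suppose $|\partial C|\le F+1$. If $|\partial C|\le F$, take $A=B=\partial C$. Otherwise, take $A=\partial C\setminus\{e\}$ and $B=\partial C\setminus\{e'\}$ for distinct $e,e'\in\partial C$. Every short ear uses two links of $\partial C$, so $C$ is ambiguous for $(A,B)$. Theorem 1 now gives all three claims. ∎

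**Remark 2.** When $\tau\ge n$ and $\kappa\ge F+2$, no hypothesis seals a nonempty proper set. The second claim of Lemma 2 then applies even to $A=\mathcal E$. An adversary that exceeds the budget $F$ can cause alarms, but it falsifies an exchange with probability at most $p$.

The improvement over $2F+1$ persists when some taps coordinate instantly. Suppose that $A$ is partitioned into *teams*, unknown to the agents, and that item (b) of Assumption 3 covers all links of a tap's team.

**Theorem 2.** *Let Assumptions 1–3 hold with this modification, and let $\tau\ge n$ and $1\le c\le F$. Objective (3) is achievable against all attacks on at most $F$ links, with teams of at most $c$ taps, if and only if*

$$\kappa\ge F+c+1.$$

*Proof.* For sufficiency, we replace the exchange by a link-by-link procedure. To transfer a bit from $j$ to a neighbor $i$, consider all cycles $(i,j,\dots,i)$ that start with $e=\{i,j\}$. They are routes because $\tau\ge n$. On each cycle, run one trial for each $b\in\{0,1\}$. Agent $j$ passes exactly when it holds the bit $b$, so it always blocks if it holds no bit. Agent $i$ accepts $b$ if the trials for $b$ succeed on $c$ cycles that pairwise share no link except $e$.

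The team of $e$, if there is one, has at most $c-1$ other links. Among any $c$ such cycles, one therefore contains no other link of that team. On this cycle, $e$ is the only upstream link, and no tap after $j$ sees it during a probe. The proof of Lemma 1 then applies unchanged. By a union bound over the cycles, $i$ accepts a bit that $j$ does not hold with probability $O(2^{-\lambda})$.

If $e\notin A$, deleting $A$ and $e$ leaves a $c$-edge-connected graph. By Menger's theorem, that graph contains $c$ link-disjoint paths from $j$ to $i$. Thus $i$ accepts the bit that $j$ holds.

To broadcast a bit, perform $n-1$ sweeps over all ordered pairs of neighbors. An agent without a bit adopts the first one it accepts. Except with probability $O(2^{-\lambda})$, only the true bit is adopted, and it reaches every agent because $\mathcal G-A$ is connected. This gives an exchange with failure probability $O(L2^{-\lambda})$. The optimization argument of Theorem 1 then yields (3).

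For necessity, take a cut with $|\partial C|\le F+c$. Since $|\partial C|\le2F$, there are disjoint sets $X,Y\subseteq\partial C$, each of size $\max\{0,|\partial C|-F\}\le c$. Put $A=\partial C\setminus X$ and $B=\partial C\setminus Y$. Both have at most $F$ links, and $A\cup B=\partial C$.

In the construction of Lemma 3, the taps that simulate $O_B$ are those on $Y$, and all inputs to $O_B$ travel over $Y$. Making $Y$ one team therefore permits the simulation. Symmetrically, make $X$ one team in the attack on $B$. The argument for part 2 of Theorem 1 completes the proof. ∎

### B. Distributed Attack Identification on the Communication Links

We now remove the limit on the number of attacked links. Suppose that the agents run any algorithm with quantized messages for a finite period. Let $D_j$ list all values that agent $j$ sent and received during that period. An agent that learns all the $D_j$ can compare the two ends of each link, and so identify exactly which values were altered.

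**Proposition 1.** *Let Assumptions 2 and 3 hold, and fix an agent $i$.*

1. *Suppose that every $C\subsetneq\mathcal V$ containing $i$ has a short ear, and run the exchange with $\mathcal H=\{\emptyset\}$. Without attacks, $i$ raises an alarm with probability at most $p$. Under any attack, even on all links, it outputs an incorrect list with probability at most $p$.*
2. *Suppose that some $C\subsetneq\mathcal V$ containing $i$ has no short ear. For every algorithm and every choice of false data outside $C$, some attack on $\partial C$ gives the observations of $i$ exactly the distribution of an attack-free run with those false data.*

*Proof.* The empty set seals $C$ exactly when $C$ has no short ear. In the first case, no set containing $i$ is ambiguous for any pair $(A,\emptyset)$, and Lemma 2 applies. In the second case, $C$ is ambiguous for $(\partial C,\emptyset)$, and Lemma 3 applies. ∎

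**Remark 3.** The first condition holds exactly when $\mathcal V$ can be reached from $\{i\}$ by repeatedly adding the inner nodes of a short ear. Under the condition, this process cannot stop early. Conversely, the first ear of such a sequence that leaves a given $C\ni i$ contains a short ear of $C$. This answers the opening question. For agent $i$, the least sufficient delay is the length of the longest ear, minimized over all ear sequences that lead from $\{i\}$ to $\mathcal V$.

**Remark 4.** The exchange with tests T1–T3 takes $O(n^3|\mathcal H|\Lambda)$ rounds. With at most $F$ attacked links, this is polynomial in $n$, $L$, and $\lambda$ for fixed $F$ and $\tau$. In general it can be exponential, as can the procedure of Theorem 2. The optimization layer also discloses gradient values to all agents.

## IV. AN ILLUSTRATIVE EXAMPLE

Consider the complete graph on $n\ge4$ agents with at most $F$ attacked links. For $\tau\le2$, a single node has no short ear. It is therefore ambiguous for some pair whenever $n-1\le2F$. Since every cut has at least $n-1$ links, the largest tolerable $F$ is $\lfloor(n-2)/2\rfloor$.

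Now let $\tau\ge3$. To seal a set $C$ with $2\le|C|\le n-1$, the adversary must leave each outside node at most one attack-free link to $C$. This requires at least

$$(n-|C|)(|C|-1)\ge n-2$$

links. To seal a single node that keeps $h$ attack-free links, it must attack every link among the corresponding $h$ neighbors. This requires at least

$$n-1-h+\binom h2\ge n-2$$

links. By Theorem 1, $F=n-3$ is tolerable, and by Corollary 1 no larger $F$ is.

Ten agents thus tolerate four attacked links when $\tau\le2$ and seven when $\tau\ge3$. In the latter case, an agent converges to $x^*$ even if seven of its nine links are attacked.

On a ring, by contrast, the only possible ear of a single node is the whole ring. By Proposition 1, falsification is detectable with all links attacked if and only if $\tau\ge n$.

## V. CONCLUSION AND FUTURE WORK

For synchronous networks with known topology, this paper determines when a virtual state that stays hidden for $\tau$ rounds permits exact optimization and attack detection under unbounded link injections. Both answers depend on the ears of length at most $\tau$, and neither requires a shared key or a trusted link. Open problems include reducing the communication cost, treating teams when $\tau<n$, and allowing the attacked set to change over time.
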